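\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\TP}{TSLD$^{+}$}
\newcommand{\wrong}{\mathit{wrong}}
\newcommand{\up}{T_P{\uparrow}}
\newcommand{\dn}{T_P{\downarrow}}

\title{Complete Typed SLD-Resolution: Dynamic Typing with Algebraic Data Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complete Typed SLD-Resolution}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Typed SLD-resolution (TSLD), due to Barbosa, Florido and Santos Costa, adds to success and failure a value \emph{wrong} for run-time type errors. It is sound, but it misses ill-typed queries even in non-recursive programs. We define a variant that is sound and complete for the three-valued semantics determined by the least model. Under any selection rule it computes exactly the true instances of a query, and a query or clause is ill-typed exactly when all its terminating derivations end in \emph{wrong}. We also characterise the errors that fair selection finds in finite time. These results hold for polymorphic algebraic data types, given a type test at each step. The test is polynomial for a class of signatures that includes the original types, lists and integer arithmetic. It is NP-hard for every other signature with lists, and undecidable for one fixed signature.
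\end{abstract}

\section{Introduction}

Types help a programmer to tell a false statement from a meaningless one. In logic programming they are often checked against declarations before execution \cite{MO84}, and resolution for programs with polymorphic declarations has a well-developed theory \cite{Smo89,Han91}. Barbosa, Florido and Santos Costa \cite{BFS22} proposed a dynamic alternative that needs no declarations for predicates. Their \emph{Typed SLD-resolution} (TSLD) returns \emph{wrong} when it unifies terms of different types. Their main theorem is soundness for a three-valued semantics that builds on \cite{BFS19}: computed answers are correct, and a program or query with a detected error is ill-typed. Later work extends the unification algorithm to lists \cite{BFS24} and implements the resulting interpreter \cite{GBE26}. We know of no completeness result, and for TSLD itself completeness fails.

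\begin{example}\label{ex:miss}
Take the program
\begin{verbatim}
r(1).
p(1,X) :- r(X).
\end{verbatim}
The only true atom for $p$ is $p(1,1)$, so $p$ is a predicate on pairs of integers and the query $p(2,a)$ is ill-typed. TSLD compares $2$ with $1$, returns \emph{false}, and never reaches the call that constrains $X$. If we add the clauses \verb|s.| and \verb|s :- p(2,a).|, we get an ill-typed program in which TSLD blames no clause.
\end{example}

Here we define \emph{\TP-resolution} and prove it sound and complete for answers, for errors in programs and for errors in queries (Theorem~\ref{th:main}). A type error now means that every terminating derivation is erroneous. The tree may be infinite, and this is unavoidable, because ill-typed queries are not recursively enumerable. The same theorem says exactly when a fair tree is finite and erroneous. This covers every erroneous query that TSLD detects (Theorem~\ref{th:comp}).

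We work with polymorphic algebraic data types, and so include the lists and integer arithmetic left as future work in \cite{BFS22}. Domains then overlap, since $[\,]$ belongs to every list type, and exact type checking becomes a problem in its own right. We solve it in polynomial time for the signatures that we call \emph{conjunctive}, which include those two extensions. For all other signatures with lists it is NP-hard, and for one signature it is undecidable (Theorems \ref{th:test}--\ref{th:undec}).

Several ingredients come from earlier work. Derivations carry constraints as in \cite{JL87}. The lifting and fairness arguments follow \cite{AvE82,LM84}, and type equations are generated as in \cite{Wan87,BFS24}. Similarity-based resolution \cite{Ses02} also relaxes equality, but it does so in every step, whereas the semantics considered here allows this only between the query and a proved atom. Lemma~\ref{lem:word} adapts a restart argument used for lossy counter machines \cite{May03}.

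Section 2 fixes notation and recalls TSLD. Section 3 studies typed unification, and Section 4 defines \TP. Section 5 gives the declarative semantics and the main theorem. Section 6 lists open questions. All proofs are in the appendix.

\section{Preliminary Concepts}

\subsection{Three-Valued Logic}

We use the weak Kleene connectives on \emph{true}, \emph{false} and \emph{wrong}. A compound formula is \emph{wrong} if one of its parts is, and has its classical value otherwise.

\subsection{Types and Terms}

Types are built from type variables and type constructors. Constructors of arity zero are \emph{base types}, and include \emph{int}, \emph{float}, \emph{atom} and \emph{string}. A \emph{signature} gives each function symbol one declaration
\[ f:\sigma_1\times\dots\times\sigma_m\to k(\alpha_1,\dots,\alpha_n), \]
where the $\alpha_i$ are distinct and include all variables of the $\sigma_j$. The term $f(t_1,\dots,t_m)$ has type $k(\bar\rho)$ if each $t_j$ has type $\sigma_j[\bar\rho/\bar\alpha]$. A \emph{value} is a ground term that has a ground type. The \emph{domain} of a ground type is the set of its values, and we assume that it is non-empty. Ground types \emph{overlap} if they have a common value.

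A \emph{free functor} is declared by $f:\alpha_1\times\dots\times\alpha_n\to f(\alpha_1,\dots,\alpha_n)$ and is the only symbol of its type constructor. The \emph{basic signature}, which is that of \cite{BFS22}, has only free functors and constants of base types. In it every ground term has exactly one type. We allow finitely many other declarations, such as
\[ [\,]:list(\alpha),\qquad [\cdot|\cdot]:\alpha\times list(\alpha)\to list(\alpha),\qquad +:int\times int\to int. \]

For ground terms, $s\approx t$ means that $s$ and $t$ have a common type. For ground atoms, $A\approx B$ means that the predicates agree and $\approx$ holds argument by argument. A ground atom is \emph{proper} if its arguments are values, that is, if $A\approx A$. A \emph{state} $\Sigma$ maps variables to ground terms and is applied like a substitution.

\subsection{Programs, Queries and TSLD}

Programs are finite sets of definite clauses $H\leftarrow\bar B$, and queries are finite sequences of atoms. Every mgu is idempotent and involves only variables of the unified expressions. In a derivation, the initial atoms have \emph{depth} $0$, and the body atoms that replace an atom of depth $d$ have depth $d+1$.

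TSLD \cite{BFS22} is defined for the basic signature. It runs the algorithm of \cite{MM82} with two changes. A clash between constants of the same type, or a failed occurs check, deletes the equation and makes the outcome \emph{false} unless \emph{wrong} arises later. Any other clash gives \emph{wrong}. After an mgu the derivation proceeds as usual. After \emph{false} it deletes the selected atom and continues, but can no longer succeed. After \emph{wrong} it stops.

A tree is \emph{finitely erroneous} if it is finite and all its leaves are \emph{wrong}. The \emph{generic query} has one atom for each defined predicate, with distinct variables as arguments. TSLD finds a type error in a program if, for some clause, all terminating derivations of the generic query that use the clause end in \emph{wrong}.

\section{Typed Unification}

A \emph{constraint} is a finite set $C$ of pairs $s\approx t$ of terms, where a pair of atoms abbreviates the pairs of their arguments. A \emph{solution} is a state under which all these pairs hold.

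\begin{definition}[Typed Unification]\label{def:tu}
Let $Q=A_1,\dots,A_n$ and $W=W_1,\dots,W_n$ be queries, and let the constraint $C$ contain each $A_i\approx W_i$. Typed unification of $Q$ and $W$ under $C$ returns
\begin{itemize}
\item \emph{wrong}, if $C$ has no solution;
\item the \emph{answer} $(\eta(Q),\eta(C))$, if $Q$ and $W$ have an mgu $\eta$ and $\eta(C)$ has a solution;
\item \emph{false}, otherwise.
\end{itemize}
The \emph{instances} of the answer are the queries $\Sigma(\eta(Q))$ with $\Sigma$ a solution of $\eta(C)$.
\end{definition}

So we need to decide whether a constraint has a solution. Ordinary type inference does not do this.

\begin{example}
The terms $f([1|X],[a|X])$ and $f([1],[a])$ are the same value when $X=[\,]$, both here and in the semantics of \cite{BFS24}. The algorithm of \cite{BFS24,GBE26} gives $X$ a single type, so it equates $list(int)$ with $list(atom)$ and returns \emph{wrong}.
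\end{example}

The occurrences of a variable need only have overlapping types. The next definition describes when types overlap.

\begin{definition}[Support]
Let $k$ have arity $n$, and give the variable $X_i$ the type $\alpha_i$. A set $S\subseteq\{1,\dots,n\}$ is a \emph{support} of $k$ if some term with variables among $\{X_i:i\in S\}$ has type $k(\alpha_1,\dots,\alpha_n)$. The \emph{core} of $k$ is the intersection of its supports. A signature is \emph{conjunctive} if the core of each constructor is a support.
\end{definition}

\begin{lemma}[Overlap]\label{lem:over}
Ground types $\rho^1,\dots,\rho^r$ overlap iff they have the same outermost constructor $k$ and the positions at which their arguments overlap form a support of $k$.
\end{lemma}

The only support of a free functor is the set of all its positions. The empty set is a support of every data type that has a constant. Hence the basic signature is conjunctive, and stays so when we add lists, trees with an empty tree, or integer arithmetic. The sum type $either(\alpha,\beta)$, with symbols $left:\alpha\to either(\alpha,\beta)$ and $right:\beta\to either(\alpha,\beta)$, has supports $\{1\}$ and $\{2\}$ and is not conjunctive.

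The \emph{erasure} $|\sigma|$ of a type deletes, throughout $\sigma$, all arguments outside the cores.

\begin{definition}[Type Test]
Given a constraint $C$, give each occurrence $o$ of a subterm its own type variable $\beta_o$.
\begin{enumerate}
\item Form a set $E$ of type equations. For an occurrence $o=f(o_1,\dots,o_m)$, take a fresh copy of the declaration of $f$ and add $\beta_o=k(\bar\alpha)$ and each $\beta_{o_j}=\sigma_j$. For the two sides $o,o'$ of a pair, add $\beta_o=\beta_{o'}$.
\item Compute an mgu $\mu$ of $E$, and reject if there is none.
\item Form the equations $|\mu(\beta_o)|=|\mu(\beta_{o'})|$ for all occurrences $o,o'$ of the same term variable. Accept iff they have a common unifier.
\end{enumerate}
\end{definition}

\begin{theorem}[Exact type test]\label{th:test}
Fix a signature. The type test takes time polynomial in the size of $C$ and accepts every solvable constraint. If the signature is conjunctive, or $C$ is ground, it accepts only solvable constraints.
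\end{theorem}

The next two theorems show that the restriction to conjunctive signatures is not an artefact of this algorithm.

\begin{theorem}[Non-conjunctive signatures]\label{th:np}
For every signature that has lists and is not conjunctive, solvability of constraints is NP-hard.
\end{theorem}

\begin{theorem}[Undecidable typed unification]\label{th:undec}
There is an extension of the basic signature by finitely many non-recursive data types for which it is undecidable whether a term has a value among its instances.
\end{theorem}

\section{Operational Semantics}

\subsection{\TP-derivation}

TSLD abandons a clause once its head differs from the call, and so loses the type information in its body. We keep the query aside and resolve a generic copy of it, the \emph{witness}. During the derivation the witness only has to be type-compatible with the query. The two are unified at the end.

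\begin{definition}[Node]
Fix a query $Q=A_1,\dots,A_n$. A \emph{node} is a triple $N=(G,W,V)$, with a query $G$ called the \emph{goal}, a witness $W=W_1,\dots,W_n$, and the set $V$ of atoms met so far. Its constraint is
\[ C(N)=\{A_i\approx W_i: 1\le i\le n\}\cup\{B\approx B: B\in V\}. \]
The \emph{root} is $(W^0,W^0,W^0)$, where $W^0$ is $Q$ with every argument replaced by a new variable. Any node whose constraint has no solution is replaced by $\wrong$.
\end{definition}

\begin{definition}[\TP-derivation step]
Let $A$ be the selected atom in the goal $\bar A_1,A,\bar A_2$. Let $H\leftarrow\bar B$ be a clause for the same predicate, renamed apart from $Q$ and from all earlier nodes. If $A$ and $H$ have an mgu $\theta$, the step is
\[ \big((\bar A_1,A,\bar A_2),\,W,\,V\big)\Longrightarrow\theta\big((\bar A_1,\bar B,\bar A_2),\,W,\,V\cup\bar B\big). \]
If they have no mgu, or the predicate has no clause, the step leads to $\wrong$.
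\end{definition}

A derivation is \emph{erroneous} if it ends in $\wrong$, and \emph{finished} if it ends in a node $N=(\square,W,V)$ with an empty goal. In the second case we apply typed unification to $Q$ and $W$ under $C(N)$. The derivation is \emph{successful} if this gives an answer, and \emph{failed} if it gives \emph{false}. In the basic signature every state solves the constraint of an answer, so answers are ordinary substitution instances.

\begin{example}
For the query $p(2,a)$ of Example~\ref{ex:miss}, showing only goals and witnesses, we have
\[ \big(p(Y,Z),\,p(Y,Z)\big)\Longrightarrow\big(r(X),\,p(1,X)\big)\Longrightarrow\wrong, \]
because the second step produces $p(2,a)\approx p(1,1)$. The query $p(2,3)$ has a failed derivation, and $p(1,U)$ has the answer $p(1,1)$.
\end{example}

A branch on which the witness cannot be proved ends in $\wrong$ even if the clash is between two integers. Such a branch contributes no type to the predicate. For the program $\{r(1),\ p(1),\ p(a)\leftarrow r(2)\}$ the semantics of \cite{BFS22} makes $p$ a predicate on integers. The query $p(a)$ is then ill-typed, so the third clause must not give it the value \emph{false}.

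\subsection{\TP-tree}

A selection rule determines a \emph{\TP-tree}, in which a node has a child for each step from its selected atom. The rule is \emph{fair} if, in every infinite derivation, each atom of each goal is eventually selected.

\begin{definition}[Type Errors]
There is a \emph{type error in the query} $Q$ if its tree has no finished derivation, that is, if all terminating derivations are erroneous. A clause $H\leftarrow\bar B$ is \emph{blamed} if there is a type error in the query $H,\bar B$. There is a \emph{type error in the program} if some clause is blamed.
\end{definition}

Theorem~\ref{th:main} implies that these notions do not depend on the selection rule. This is not so for TSLD. With the facts $p(1,1)$ and $q(a)$, the query $p(2,X),q(X)$ gives \emph{false} from left to right and \emph{wrong} from right to left.

For conjunctive signatures Theorem~\ref{th:test} makes every step effective. For other signatures we can still enumerate the finished derivations and the answers. We prune only the nodes that the type test rejects, and at an empty goal we search through the ground instances of the constraint. This finds the same derivations, because a solution for a node yields one for its parent. It need not terminate on a finite tree.

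\section{Declarative Semantics}

\subsection{Interpretations}

For a set $J$ of proper atoms, let $T_P(J)$ be the set of proper atoms $\Sigma(H)$ such that $H\leftarrow\bar B$ is in $P$ and $\Sigma(\bar B)\subseteq J$. Let $\up n$ be the $n$-th iterate of $T_P$ from the empty set, and $\dn n$ the $n$-th iterate from the set of all proper atoms. For $n<0$ we use the sets for $n=0$. The least model $M=\bigcup_n\up n$ is the least set with $T_P(M)\subseteq M$.

\begin{definition}[Interpretation of a Set]
Under $I_J$, a ground atom $A$ is \emph{true} if $A\in J$, \emph{false} if $A\notin J$ but $A\approx B$ for some $B\in J$, and \emph{wrong} otherwise.
\end{definition}

In \cite{BFS22} an interpretation is \emph{derived} from $M$ if each predicate is defined on a union of products of domains, each of which contains the arguments of one of its atoms in $M$. Thus $I_M$ is the derived interpretation with the largest domains.

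\subsection{Type Errors}

\begin{definition}[Ill-typed Query, Clause and Program]
A query or clause is \emph{ill-typed} if it is \emph{wrong} under $I_M$ in every state. A program is \emph{ill-typed} if one of its clauses is.
\end{definition}

For programs over the basic signature this agrees with \cite{BFS22}. There a program is ill-typed if no derived interpretation makes all clauses true in a \emph{context}, which fixes a domain for each variable. A clause that is always \emph{wrong} under $I_M$ is always \emph{wrong} under smaller domains. Conversely, suppose a clause is not \emph{wrong} in some state. Then it is not \emph{wrong} in any state with the same types, and it is never \emph{false}, since $T_P(M)\subseteq M$. These types give the required context.

Three points of comparison need care.
\begin{itemize}
\item A predicate with no atom in $M$ has an empty domain here. In \cite{BFS22} its domain is left open, but then soundness of TSLD fails. In $\{r(1),\ p(1)\leftarrow r(2),\ q\leftarrow p(a)\}$ TSLD blames the last clause, although making $p$ and $q$ false everywhere gives a model. The two readings agree when every predicate has an atom in $M$.
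\item In \cite{BFS22} a merely false query, such as $p(2)$ for the fact $p(1)$, also counts as ill-typed. Our notion implies theirs, so our soundness statement is stronger.
\item We state correctness of answers in the least model. Models relative to a single context are too weak for this: the fact $p(X)$ has such a model in which $p(1)$ is \emph{wrong}.
\end{itemize}

\subsection{Soundness and Completeness of \TP-resolution}

\begin{theorem}[Soundness and completeness]\label{th:main}
Fix any signature and any selection rule. Let $P$ be a program and $Q$ a query.
\begin{enumerate}
\item A ground instance of $Q$ is true under $I_M$ iff it is an instance of the answer of a successful derivation.
\item A clause is blamed iff it is ill-typed. So there is a type error in $P$ iff $P$ is ill-typed.
\item There is a type error in $Q$ iff $Q$ is ill-typed. More precisely, $Q$ is not \emph{wrong} in the state $\Sigma$ iff $\Sigma$ agrees, on the variables of $Q$, with a solution of $C(N)$ for the last node $N$ of some finished derivation.
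\item If the selection rule is fair, the tree of $Q$ is finitely erroneous iff, for some $n$, $Q$ is \emph{wrong} under $I_{\dn n}$ in every state.
\end{enumerate}
\end{theorem}

Part 4 is the analogue for type errors of the characterisation of finite failure \cite{AvE82,LM84}. The next result gives two cases in which every error is found in finite time, and shows that no procedure can achieve this in general.

\begin{corollary}[Finite detection]\label{cor:fin}
\begin{enumerate}
\item For non-recursive programs over a conjunctive signature, \TP\ decides which queries and clauses are ill-typed.
\item Over the basic signature, if $M=\bigcap_n\dn n$, then every fair tree of an ill-typed ground query is finitely erroneous.
\item Over the basic signature, the pairs $(P,Q)$ with $Q$ ground and ill-typed are not recursively enumerable.
\end{enumerate}
\end{corollary}

The hypothesis of part 2 holds whenever every ground atom has a finite SLD-tree, since a finitely failed ground atom lies outside some $\dn n$ \cite{AvE82}. Part 1 does not extend to all signatures, for any procedure. Given the single fact $p(X)$, the query $p(t)$ is ill-typed iff no instance of $t$ is a value, so Theorem~\ref{th:undec} applies.

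Finally, no error found by TSLD is lost. Together with Theorem~\ref{th:main}, the following result gives back the soundness of the errors reported by TSLD. By Example~\ref{ex:miss}, neither implication can be reversed.

\begin{theorem}[Comparison with TSLD]\label{th:comp}
Consider the basic signature.
\begin{enumerate}
\item If some TSLD-tree of $Q$ is finitely erroneous, so is every fair \TP-tree of $Q$.
\item If TSLD finds a type error in $P$, so does \TP.
\end{enumerate}
\end{theorem}

\section{Conclusions and Future Work}

We have given a dynamically typed resolution whose answers and type errors are exactly those of the declarative semantics, and we have identified the errors that it finds in finite time. Its steps are effective for conjunctive signatures, and cannot be made effective for all signatures.

{\bf Sum types:} the signature of Theorem~\ref{th:undec} is large. For lists together with $either$ we have proved only NP-hardness, and we leave decidability open.

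{\bf Cost of completeness:} a \TP-tree can be infinite when the SLD-tree is finite, as for the clause $p(1)\leftarrow p(1)$ and the query $p(2)$. An implementation could use it to diagnose queries that have already failed. Tabling the witnesses may give further decidable classes.

\appendix
\section{Proofs for Theorems}

\subsection{The Type Test}

\begin{proof}[of Lemma~\ref{lem:over}]
Let $S$ be the set of positions at which the arguments overlap. If $S$ is a support, take a term that shows this and replace each $X_i$ by a common value of the $i$-th arguments.

Conversely, the root symbol of a value fixes the outermost constructor of all its types. So we can write $\rho^j=\mu_j(k(\bar\alpha))$. We show by induction on a ground term $t$ that, if $\sigma$ is a type over $\bar\alpha$ and $t$ has all the types $\mu_j(\sigma)$, then some term over $\{X_i:i\in S\}$ has type $\sigma$.

If $\sigma=\alpha_i$, then $i\in S$ and we take $X_i$. Otherwise $\sigma=k'(\bar\pi)$ and $t=f(t_1,\dots,t_m)$, with $f:\sigma_1\times\dots\times\sigma_m\to k'(\bar\beta)$. Each $t_l$ has all the types $\mu_j(\sigma_l[\bar\pi/\bar\beta])$, and we apply $f$ to the terms given by induction. The case $\sigma=k(\bar\alpha)$ proves the lemma. \qed
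\end{proof}

In particular, a base type overlaps only with itself.

\begin{proof}[of Theorem~\ref{th:test}]
By the typing rule, $\Sigma$ solves $C$ iff $E$ has a ground solution $\nu$ such that $\Sigma(X)$ has type $\nu(\beta_o)$ for each occurrence $o$ of each variable $X$. The ground solutions of $E$ are the ground instances of $\mu$. So $C$ is solvable iff $\mu$ exists and there is a ground $\nu$ such that, for each $X$, the types $\nu(\mu(\beta_o))$ of its occurrences overlap. This settles the case of ground $C$.

By Lemma~\ref{lem:over} and induction, overlapping types have equal erasures, because every support contains the core. In a conjunctive signature the same induction gives the converse. Erasure commutes with substitution: $|\nu(\sigma)|=\nu'(|\sigma|)$, where $\nu'(\alpha)=|\nu(\alpha)|$. Also, every ground erased type is an erasure, since deleted positions can be filled with $int$. Hence some $\nu$ makes the required erasures equal iff step 3 accepts.

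Unification is polynomial when types are represented as directed acyclic graphs \cite{PW78}, and erasure only deletes edges of such a graph. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:np}]
Some constructor $k$ has two distinct minimal supports $S$ and $S'$. Let $t_1,\dots,t_r$ be terms for all the minimal supports of $k$, and let $R$ be the union of these supports. Write $K(\bar u)$ for the list $[t_1,\dots,t_r]$ with $u_i$ in place of $X_i$. By minimality each $t_j$ uses all the variables of its support. So for ground $\bar u$, the list $K(\bar u)$ has type $list(k(\bar\rho))$ iff $u_i$ has type $\rho_i$ for all $i\in R$.

For values, write $s\bowtie s'$ if some type of $s$ overlaps some type of $s'$. If $s'$ has a base type, this says that $s$ has that type. Given $s,s',t,t'$, let $(u_i,u_i')$ be $(1,1)$ on $S\cap S'$, $(s,s')$ on $S\setminus S'$, $(t,t')$ on $S'\setminus S$, and $(1,a)$ elsewhere. With a new variable $Z$, require that $[Z|K(\bar u)]$ and $[Z|K(\bar u')]$ be values.

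By Lemma~\ref{lem:over}, for values $s,s',t,t'$ such a $Z$ exists iff $\{i:u_i\bowtie u_i'\}$ contains a minimal support. The sets $S$ and $S'$ are supports and $S\cap S'$ is not. So the requirement expresses ``$s\bowtie s'$ or $t\bowtie t'$''.

We reduce from 3SAT. Represent the literals $v$ and $\neg v$ by the pairs $(X_v,1)$ and $(X_v,a)$. For a clause with pairs $(Y_j,c_j)$, $j=1,2,3$, take a new variable $U$ and express
\[ (Y_1\bowtie c_1\ \text{or}\ Y_2\bowtie U)\quad\text{and}\quad(U\bowtie c_2\ \text{or}\ Y_3\bowtie c_3). \]
These conditions imply $Y_j\bowtie c_j$ for some $j$. A solution therefore gives a satisfying assignment, in which $v$ is true iff $X_v$ has type $int$. Conversely, given a satisfying assignment, set each $X_v$ to $1$ or $a$. Then take $U=Y_2$ if the third literal is true, and $U=c_2$ otherwise. \qed
\end{proof}

\subsection{Undecidability}

A \emph{word system} has a finite alphabet $\Lambda$ and finitely many productions
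\[ u_1w,\ u_2w\ \Rightarrow\ uwv, \]
where $u_1,u_2,u\in\Lambda^*$ and $v\in\Lambda\cup\{\varepsilon\}$ are fixed and $w$ ranges over $\Lambda^*$. A set of words is \emph{closed} if it is closed under the productions and under taking prefixes and suffixes. A \emph{seed} is a finite prefix-closed set that contains all letters and the word $u$ of every production.

\begin{lemma}[Finite Closed Sets]\label{lem:word}
For some word system it is undecidable whether a given seed is contained in a finite closed set.
\end{lemma}

\begin{proof}
Take a deterministic Turing machine with a one-way infinite tape and blank $0$, whose halting on inputs $d\$$ is undecidable, where $d$ is a word over two other symbols. We may assume that it halts on inputs without $\$$ and never moves left from the first cell. By adding a step counter, we may also assume that every infinite run visits infinitely many cells.

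Write a configuration on a finite tape as a cyclic word that starts with a marker $\triangleright$ and has the state just before the scanned cell. Moves are length-preserving rules $z\to z'$, of length at most three, that do not contain $\triangleright$. The head leaves the tape exactly when a state is followed by $\triangleright$. Let $\Gamma$ consist of the tape symbols, the states and $\triangleright$, and let $\Lambda=\Gamma\cup\{\mathsf s,\mathsf m,\mathsf r\}$. For $a,b\in\Gamma$, states $q$ and rules $z\to z'$, take the productions
\[
\begin{array}{lll}
\mathsf sw\Rightarrow\mathsf mw, & \mathsf maw\Rightarrow\mathsf mwa, & \mathsf mzw\Rightarrow\mathsf mz'w,\\
\mathsf mq{\triangleright}w\Rightarrow\mathsf rq{\triangleright}w,\qquad & \mathsf raw\Rightarrow\mathsf rwb,\qquad & \mathsf sw,\ \mathsf rw\Rightarrow\mathsf sw0.
\end{array}
\]
A single premise is counted twice. Let $\kappa={\triangleright}q_0d\$$ be the initial configuration, and take the least seed that contains $\mathsf s\kappa$.

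Suppose the machine does not halt, and a closed set contains $\mathsf s\kappa0^j$. The first three productions simulate the run until the head leaves the tape. The fourth gives a word of the same length that starts with $\mathsf r$, the fifth rewrites it to $\mathsf r\kappa0^j$, and the sixth gives $\mathsf s\kappa0^{j+1}$. So every closed set containing the seed is infinite.

Suppose the machine halts. Choose $N\ge\max(4,|\kappa|)$ such that, for each prefix $\kappa'$ of $\kappa$, the head never leaves the tape when started from $\kappa'0^{N-|\kappa'|}$. (The two shortest prefixes contain no state.) Let $K$ be the set of words reached from these words by rotations and moves. Let $L$ consist of
\begin{itemize}
\item the words over $\Gamma$ of length at most $N$;
\item the words $\mathsf mw$ and $\mathsf rw$ with $w\in\Gamma^*$ and $|w|<N$;
\item the words $\mathsf mw$ with $w\in K$;
\item the words $\mathsf s\kappa'0^j$ with $\kappa'$ a prefix of $\kappa$ and $|\kappa'|+j\le N$.
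\end{itemize}
This finite set contains the seed and is closed under prefixes and suffixes. The first five productions preserve length, and they preserve $L$ because no word of $K$ begins with $q\triangleright$. The sixth applies only when $|w|<N$. So $L$ is closed. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:undec}]
Fix the system of Lemma~\ref{lem:word}. We build one signature and, from each seed, a term that has a value as an instance iff the seed lies in a finite closed set. The closed set will appear as a set of paths in a type.

\medskip\noindent\emph{Flags.}
Let $h$ bound the lengths of the words $u_1,u_2,u$ in the productions. A \emph{flag} is a pair $[u,v]$ with $|u|\le h$ and $v\in\Lambda\cup\{\varepsilon\}$. Relative to a set $L$, it is \emph{true at} $w$ if $uwv\in L$. For a letter $a$, the \emph{$a$-laws} are:
\begin{itemize}
\item[(L1)] $[u,v]$ at $aw$ implies $[ua,v]$ at $w$, and conversely, for $|u|<h$;
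\item[(L2)] $[\varepsilon,b]$ at $aw$ implies $[\varepsilon,b]$ at $w$, for $b\in\Lambda$.
\end{itemize}
The \emph{$\varepsilon$-laws} concern flags at a single word:
\begin{itemize}
\item[(L3)] each flag implies itself, and $[\varepsilon,\varepsilon]$ holds without premises;
\item[(L4)] for each production, $[u_1,\varepsilon]$ and $[u_2,\varepsilon]$ imply $[u,v]$, and for each $b\in\Lambda$, $[u_1,b]$ and $[u_2,b]$ imply $[u,b]$.
\end{itemize}
If $L$ is closed, $a\in\Lambda\cup\{\varepsilon\}$ and $aw\in L$, then the true flags obey the $a$-laws at $w$. For the second half of (L4), apply the production to $wb$ and take a prefix.

\medskip\noindent\emph{A graph.}
Number $\Lambda\cup\{\varepsilon\}$ from $1$ to $|\Lambda|+1$, starting with $\varepsilon$, and put $m=2|\Lambda|+3$. The \emph{points} are the elements of $\mathbb Z_m^3$. A \emph{line} of direction $i$ is a set of $m$ points that agree outside coordinate $i$. From each point $x$, an \emph{$a$-edge} of direction $i$ leads to the point obtained by adding the number of $a$ to $x_i$.

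By the choice of $m$, two points are joined by at most one edge. The $\varepsilon$-edges form a strongly connected graph. Exactly four lines contain just one end of a given edge. They determine the edge, because its ends are the only points that lie on two of them.

\medskip\noindent\emph{The main type constructor.}
For each element of $\mathbb Z_m$ add a new base type with one constant, and denote both by that element. Add a constructor $k$ with the following argument positions. Those of the first three kinds have a \emph{default} base type at each point $x$.
\begin{itemize}
\item Three \emph{axes} $i=1,2,3$, with default $x_i$.
\item The lines $\ell$, with default $1$ if $x\in\ell$ and $0$ otherwise.
\item The \emph{registers} $(F,z,z')$, for a flag $F$ and distinct points $z,z'$ on a common line. If that line has direction $i$, the register has \emph{direction} $i$ and default $x_i$. Its \emph{owner} is $z$.
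\item The letters of $\Lambda$.
\end{itemize}
Let $S$ be a set of positions and $e$ an edge with ends $z$ and $z''$, in either order. We say that $e$ is \emph{visible} in $S$ if $S$ omits its four lines. It \emph{reads} $F$ at $z$ if $S$ omits some register $(F,z,z')$ whose direction differs from that of $e$. It \emph{writes} $F$ at $z$ if $S$ contains $(F,z,z'')$. We call $S$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $S$ omits at most one axis, and if it omits axis $i$ then it contains all lines of direction $i$;
\end{itemize}
and every visible $a$-edge $e$, from $x$ to $y$, satisfies:
\begin{itemize}
\item[(A2)] $S$ contains each register that is owned by neither $x$ nor $y$ and whose direction differs from that of $e$;
\item[(A3)] if $e$ reads all premises of an $a$-law, it writes the conclusion. Flags at $aw$ are placed at $x$ and flags at $w$ are placed at $y$. For $a=\varepsilon$ every placement at the two ends is required;
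\item[(A4)] if $e$ reads $[\varepsilon,b]$ at $x$, where $b\in\Lambda$, then $b\in S$.
\end{itemize}
Each hypothesis here asks for omissions and each conclusion asks for memberships. So supersets of admissible sets are admissible, and so is the set of all positions. For each admissible $S$ declare a symbol $c_S:\prod_{j\in S}\alpha_j\to k(\bar\alpha)$. The supports of $k$ are then exactly the admissible sets.

\medskip\noindent\emph{The term.}
For a type $\rho$, let $\rho/w$ be the subterm reached by following the letter positions of $w$ from left to right. For each point $x$, let $\xi_x$ be $k(\dots)$ with new type variables at the letters and at the registers owned by $x$, and with the defaults of $x$ elsewhere. Put $o=(0,0,0)$ and $o'=(1,0,0)$.

Declare one more symbol $g$. For each $a$-edge from $x$ to $y$ it has two arguments, of types $\xi_x/a$ and $\xi_y$. It has a last argument of type $\xi_o$. Its result type is a new constructor applied to all the type variables. This completes the signature, and all its ground types are inhabited.

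For $w$ in the seed, let $t_w$ be an application of the symbol $c_S$ with $S$ the set of all positions. For each $b$ with $wb$ in the seed, it has $t_{wb}$ at position $b$ and the constant $1\in\mathbb Z_m$ at the register $([\varepsilon,b],o,o')$. Its other arguments are new variables. Our term applies $g$ to two copies of a variable $Z_e$ for each edge $e$, followed by $t_\varepsilon$.

Given ground instances $\rho_x$ of the $\xi_x$, call an $a$-edge from $x$ to $y$ \emph{active at} $w$ if $\rho_x/aw$ and $\rho_y/w$ exist and overlap. The term has a value as an instance iff the $\rho_x$ can be chosen so that
\begin{itemize}
\item[$(*)$] all edges are active at $\varepsilon$, and some instance of $t_\varepsilon$ has type $\rho_o$.
\end{itemize}
For two types with constructor $k$, their \emph{agreement set} is the set of positions at which their arguments overlap. By Lemma~\ref{lem:over}, they overlap iff this set is admissible.

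\medskip\noindent\emph{From a finite closed set to $(*)$.}
Let $L$ be finite and closed, and let it contain the seed. For $w\in L$ define $\tau_x(w)=k(\dots)$, starting with the longest words. At a letter $b$ it has $\tau_x(wb)$ if $wb\in L$, and $int$ otherwise. At a register $(F,x,x')$ of direction $i$ it has $x_i'$ if $F$ is true at $w$. Everywhere else it has the defaults of $x$. Put $\rho_x=\tau_x(\varepsilon)$. By construction some instance of $t_\varepsilon$ has type $\rho_o$.

We show that $\tau_x(aw)$ and $\tau_y(w)$ overlap, for each $a$-edge $e$ from $x$ to $y$ and each $aw\in L$. We use downward induction on $|w|$. The agreement set satisfies (A1). It omits exactly the four lines of $e$, so no other edge is visible, and (A2) holds by the defaults.

Consider a register owned by one end of $e$. At the other end it has its default. Hence $e$ reads $F$ at $x$ iff it writes $F$ at $x$, iff $F$ is true at $aw$. The same holds for $y$ and $w$. So (A3) follows from the laws. If $e$ reads $[\varepsilon,b]$ at $x$, then $awb\in L$, and induction gives (A4). Since $L$ contains all letters, the case $w=\varepsilon$ gives $(*)$.

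\medskip\noindent\emph{From $(*)$ to a finite closed set.}
Call $w$ \emph{regular} if, for every $x$, the type $\rho_x/w$ exists, has constructor $k$, and has the defaults of $x$ at all axes, all lines and all registers not owned by $x$. The empty word is regular. Say that $F$ is \emph{set at} $w$ if, for every $z$ and every direction, $\rho_z/w$ differs from the default at some register $(F,z,z')$ of that direction. We make three observations.

\emph{(i) If $a$ is a letter, $w$ is regular and all $a$-edges are active at $w$, then $aw$ is regular.} Fix $x$, and let $y^1,y^2,y^3$ be the targets of its three $a$-edges. The type $\rho_x/aw$ has constructor $k$, and by (A1) its axes differ from each $y^i$ in at most one place.

Suppose it differs from $x$ at axis $l$, and let $i,j$ be the other two axes. It then differs from both $y^i$ and $y^j$ at $l$, so it agrees with both at $i$. This is impossible, as $y^i_i\neq x_i=y^j_i$. So its axes are those of $x$.

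The agreement set with $y^i$ now omits axis $i$, and so contains all lines of direction $i$. These have the same default at $x$ and $y^i$. Hence all lines have their defaults, and the three edges are visible in their agreement sets. Finally, take a register of direction $i$ with owner $z\ne x$. One of the two edges in the other directions does not end at $z$, and (A2) for that edge gives the default $x_i$.

\emph{(ii) If $aw$ and $w$ are regular and an $a$-edge is active at $w$, then the edge is visible in its agreement set.} This follows from the defaults of the lines. From the defaults of the registers we also get the following. The edge reads $F$ at an end $z$ whenever a register $(F,z,z')$ of another direction differs from its default there. In particular it reads every flag that is set at the corresponding word. If it writes $F$ at $z$, then a register $(F,z,z')$ of its own direction differs from its default there.

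\emph{(iii) Let $w$ be regular and all $\varepsilon$-edges active at $w$. If one register $(F,z,z')$ of $\rho_z/w$ differs from its default, then $F$ is set at $w$.} By (ii), the two $\varepsilon$-edges that leave $z$ in the other directions read $F$, and by (L3) they write it at $z$. Then all three $\varepsilon$-edges that leave $z$ read $F$ and write it at both ends. Strong connectivity gives the claim.

Define $L$ by $\varepsilon\in L$, and $wb\in L$ iff $w\in L$ and $[\varepsilon,b]$ is set at $w$. We prove by induction on length that each $w\in L$ has three properties:
\begin{itemize}
\item $w$ is regular;
\item all $\varepsilon$-edges are active at $w$;
\item if $w=aw_1$ for a letter $a$, then $w_1\in L$ and all $a$-edges are active at $w_1$.
\end{itemize}
They hold for $\varepsilon$. Let $w=w'b$. The $\varepsilon$-edges at $w'$ read $[\varepsilon,b]$, so by (A4) they are active at $w$. If $w'=\varepsilon$, the third property is part of $(*)$. If $w'=aw''$, the $a$-edges at $w''$ read $[\varepsilon,b]$ at their sources, so they are active at $w''b$. By (L2) and (iii), $[\varepsilon,b]$ is set at $w''$, so $w''b\in L$. In both cases $w_1$ is regular by induction, and (i) shows that $w$ is regular.

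Thus $L$ is closed under prefixes and suffixes. It is finite, because its words are paths in the finite type $\rho_o$. It contains the seed, by the shape of $t_\varepsilon$, (iii) and induction on length. By (A3), (ii) and (iii), the set flags obey the $a$-laws at $w$ whenever $aw\in L$.

It remains to check the productions. Let $u_1w,u_2w\in L$. We show that $uw'\in L$ for every prefix $w'$ of $w$. The word $u$ is in the seed. Suppose that $uw'\in L$ and that $w'b$ is a prefix of $w$. For $i=1,2$ the flag $[\varepsilon,b]$ is set at $u_iw'$, so by repeated use of (L1) the flag $[u_i,b]$ is set at $w'$. By (L4), $[u,b]$ is set at $w'$. By (L1), $[\varepsilon,b]$ is set at $uw'$, so $uw'b\in L$.

Hence $uw\in L$. If $v$ is a letter, we repeat the argument starting from $[\varepsilon,\varepsilon]$ at $u_iw$. It shows that $[u,v]$ is set at $w$ and $[\varepsilon,v]$ at $uw$, so $uwv\in L$. Therefore $L$ is closed. \qed
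\end{proof}

\subsection{Soundness and Completeness}

Let $J_0,J_1,\dots$ be sets of proper atoms. A state \emph{backs} a node $N$ if it solves $C(N)$ and maps each goal atom of depth $d$ into $J_d$. Note that every goal atom belongs to $V$, and that no step binds a variable of $Q$.

\begin{lemma}[Backed Nodes]\label{lem:back}
\begin{enumerate}
\item[(a)] Suppose $T_P(J_{d+1})\subseteq J_d$ for all $d$. If $\Sigma$ backs a node $(G,W,V)$ of the tree, then $\Sigma(W)\subseteq J_0$.
\item[(b)] If $\Sigma(A_i)\approx B_i\in J_0$ for all $i$, then the root is backed by a state that agrees with $\Sigma$ on $Q$ and maps $W^0$ to $B_1,\dots,B_n$.
\item[(c)] Suppose $\Sigma$ backs $(G,W,V)$, the selected atom has depth $d$, and $J_d\subseteq T_P(J_{d+1})$. Then some child $(G',W',V')$ is backed by a state $\Sigma'$ with $\Sigma'(Q)=\Sigma(Q)$ and $\Sigma'(W')=\Sigma(W)$.
\end{enumerate}
\end{lemma}

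\begin{proof}
(a) We use induction on the derivation. At the root the goal is the witness. Suppose the last step resolves $A$, of depth $d$, with $H\leftarrow\bar B$ and mgu $\theta$. Then $\Sigma\circ\theta$ solves the constraint of the parent. The atom $\Sigma(\theta(A))=\Sigma(\theta(H))$ is proper and $\Sigma(\theta(\bar B))\subseteq J_{d+1}$, so this atom lies in $T_P(J_{d+1})\subseteq J_d$. Hence $\Sigma\circ\theta$ backs the parent, and it maps the witness of the parent to $\Sigma(W)$.

(b) The arguments of $W^0$ are distinct new variables, so we can assign them freely.

(c) The selected atom $A$ satisfies $\Sigma(A)\in T_P(J_{d+1})$. So there are a renamed clause $H\leftarrow\bar B$ and a state $\Sigma'$, differing from $\Sigma$ only on the variables of that clause, with $\Sigma'(A)=\Sigma'(H)$ and $\Sigma'(\bar B)\subseteq J_{d+1}$. An mgu $\theta$ exists, and $\Sigma'\circ\theta=\Sigma'$ because $\theta$ is idempotent. Thus $\Sigma'$ solves the new constraint and backs the child. \qed
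\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
We first prove two claims.

\emph{Claim 1. If $N=(\square,W,V)$ is in the tree and $\Sigma$ solves $C(N)$, then $\Sigma(W)\subseteq M$.} This is Lemma~\ref{lem:back}(a) with all $J_d=M$.

\emph{Claim 2. If $\Sigma(A_i)\approx B_i\in M$ for all $i$, then the tree has a node $N=(\square,W,V)$ such that some solution of $C(N)$ agrees with $\Sigma$ on $Q$ and maps each $W_i$ to $B_i$.} Choose $r$ with all $B_i\in\up r$, and put $J_d=\up(r-d)$. Then $J_d\subseteq T_P(J_{d+1})$ for all $d$. By Lemma~\ref{lem:back}(b,c) we can follow backed nodes for as long as the goal is non-empty. Their atoms have depth less than $r$, since $J_d$ is empty for $d\ge r$. Clause bodies have bounded length, so this branch is finite and ends with an empty goal.

(1) Let $(\eta(Q),\eta(C(N)))$ be an answer, and let $\Sigma$ solve its constraint. Then $\Sigma\circ\eta$ solves $C(N)$, so $\Sigma(\eta(Q))=\Sigma(\eta(W))\subseteq M$ by Claim 1.

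Conversely, let $\Sigma(Q)\subseteq M$. Claim 2, with $B_i=\Sigma(A_i)$, gives a node $N$ and a solution $\Sigma'$ of $C(N)$ with $\Sigma'(W)=\Sigma'(Q)=\Sigma(Q)$. So $Q$ and $W$ have an mgu $\eta$, and $\Sigma'\circ\eta=\Sigma'$. Hence $\Sigma'$ solves $\eta(C(N))$, the derivation is successful, and $\Sigma(Q)=\Sigma'(\eta(Q))$ is an instance of its answer.

(3) The query is not \emph{wrong} in $\Sigma$ iff each $\Sigma(A_i)$ is related by $\approx$ to an atom of $M$. The two claims therefore give the second sentence. The first follows, since the last node of a finished derivation has a solvable constraint.

(2) The clause $H\leftarrow\bar B$ is \emph{wrong} in a state iff one of its atoms is, that is, iff the query $H,\bar B$ is. Now apply (3).

(4) Given $n$, put $J_d=\dn(n-d)$. Then $T_P(J_{d+1})\subseteq J_d$ for all $d$, with equality for $d<n$.

Suppose $Q$ is \emph{wrong} under $I_{\dn n}$ in every state. If the tree had a node other than $\wrong$ with no goal atom of depth less than $n$, every solution $\Sigma$ of its constraint would back it. Lemma~\ref{lem:back}(a) would give $\Sigma(W)\subseteq\dn n$, so $Q$ would not be \emph{wrong} in $\Sigma$. Hence there is no such node, and in particular no finished derivation. There is no infinite derivation either. It would create only finitely many atoms of depth less than $n$, and by fairness it would select them all. By K\"onig's lemma the tree is finitely erroneous.

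Conversely, suppose that for each $n$ the query is not \emph{wrong} under $I_{\dn n}$ in some state. Atoms selected in the first $n$ steps have depth less than $n$. So by Lemma~\ref{lem:back}(b,c), for each $n$ some derivation either finishes or makes $n$ steps without reaching $\wrong$. The tree is therefore not finitely erroneous. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:fin}]
(1) Depths are bounded by the number of predicates, so every tree is finite. It can be computed by Theorem~\ref{th:test}, and Theorem~\ref{th:main} applies.

(2) The query has an atom $A$ such that no $B\in M$ satisfies $B\approx A$. Let $\pi$ fix the constants of $P$ and send each other constant to one chosen constant of its base type. By induction on $n$, $\pi$ maps $\dn n$ into itself. Atoms $B\approx A$ differ from $A$ only in their constants. So $D=\{\pi(B):B\approx A\}$ is finite, and its members are related to $A$ by $\approx$.

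If every $\dn n$ contained some $B\approx A$, then every $\dn n$ would meet $D$. These sets decrease, so $M$ would meet $D$, a contradiction. Hence $A$ is \emph{wrong} under some $I_{\dn n}$, and Theorem~\ref{th:main}(4) applies.

(3) Membership of a ground atom $A$ in the least model of a definite program is recursively enumerable and undecidable \cite{Tar77}. Add the clauses $p(a)$ and $p(1)\leftarrow A$, for a new predicate $p$. Then $p(1)$ is ill-typed iff $A\notin M$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:comp}]
Say that $\Sigma$ \emph{fits} a TSLD query if it maps each atom of depth $d$ to an atom of the same type as some member of $J_d$. Let $A$, of depth $d$, be selected. Suppose that, after changing $\Sigma$ on the variables of a renamed clause $H\leftarrow\bar B$, we have $\Sigma(A)\approx\Sigma(H)$ and $\Sigma$ fits $\bar B$ at depth $d+1$. Such a clause exists if $J_d\subseteq T_P(J_{d+1})$.

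Types are unique in the basic signature. So each rule of the TSLD unification algorithm preserves the property that both sides of every equation have the same type under $\Sigma$. No clash that gives \emph{wrong} has this property. The outcome is therefore \emph{false}, or an mgu $\theta$ with $\Sigma(\theta(X))\approx\Sigma(X)$ for all $X$. In both cases $\Sigma$ fits the next query, and the remaining atoms keep their types.

(1) Suppose some fair \TP-tree is not finitely erroneous. By Theorem~\ref{th:main}(4), for each $n$ some state fits $Q$ with $J_d=\dn(n-d)$. So in any TSLD-tree, for each $n$, some branch either ends without \emph{wrong} or makes $n$ steps. That tree is not finitely erroneous.

(2) Suppose \TP\ blames no clause. Then no clause is ill-typed, so each defined predicate has an atom in $M$. Take any clause $c$, with head $H$, and a state $\Sigma_c$ in which $c$ is not \emph{wrong}. Put $J_d=\up(r-d)$. For large $r$, the state $\Sigma_c$ fits $H$ at depth $0$ and the body of $c$ at depth $1$. Also, some state fits the generic query and maps its atom for the predicate of $H$ to $\Sigma_c(H)$.

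Use $c$ when that atom is selected, and choose the other clauses as above. The derivation avoids \emph{wrong}, and it terminates because all depths are less than $r$. So TSLD does not blame $c$. \qed
\end{proof}

\end{document}
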